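# Efficiency bounds for risk aversion in first-price auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gimenes and Guerre estimate the bidders' constant relative risk-aversion parameter $\nu$ at the parametric rate, find a large variance, and leave efficiency open. This paper computes the local asymptotic minimax variance in their model, which has symmetric independent private values following a linear quantile regression, exogenous participation, and all bids observed. Combinations of weighted quantile regressions come arbitrarily close to the bound.

With $L$ auctions and $\bar I$ bidders on average, the bound is at least $\nu^2/(L\bar I)$. Equality holds if and only if the reciprocals of the possible numbers of bidders have a divergent sum. When the number of bidders takes $K\ge2$ values at fixed distances from $n$, $L$ times the bound tends to $\nu/(2(K-1))$ as $n$ grows, whatever the values, the covariates and the frequencies of the $K$ sizes. In contrast, the variance grows at least like $n^3$ for the plug-in estimator in a uniform example, and for the best estimator based on top-coded bids. With $L_0\ge L_1$ auctions of two sizes, the optimal rate is $L_0^{-1/2}+L_1^{-1}$.

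*JEL*: C14, C57, D44

*Keywords*: First-price auction; risk aversion; quantile regression; semiparametric efficiency; extreme bids; Müntz–Szász theorem.

## 1 Introduction

Guerre, Perrigne and Vuong (2009) showed that first-price bids do not identify the bidders' utility function, but that exogenous variation in the number of bidders restores identification. Bajari and Hortaçsu (2005) use such variation to estimate a constant relative risk-aversion (CRRA) parameter. See Zincenko (2018) for nonparametric estimation and Jun and Zincenko (2022) for testing. Among other strategies, Lu and Perrigne (2008) combine two auction formats. Campo, Guerre, Perrigne and Vuong (2011) parametrize one conditional quantile and obtain an optimal rate which is slower than parametric.

Gimenes and Guerre (2022, GG hereafter) observe that a linear quantile regression for values generates one for CRRA bids. Their plug-in estimator of the CRRA parameter $\nu$ converges at the rate $\sqrt L$ for $L$ auctions, with any fixed number of covariates. It is nevertheless imprecise in their simulations and in their application, and their final remarks raise the question of efficiency. To my knowledge no efficiency bound for $\nu$ is available, even without covariates.

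The highest possible bid depends on $\nu$, so the model is not regular. In parametric auction models this gives estimators with error of order $1/L$, see Donald and Paarsch (2002), Hirano and Porter (2003) and Chernozhukov and Hong (2004). Guerre and Luo (2019) use upper endpoints to identify unobserved competition. The present paper shows that, when the value distribution is unknown, the endpoints leave the rate $\sqrt L$ unchanged under random sampling but can reduce the variance by an arbitrarily large factor.

There are four results. First, the exact local asymptotic minimax variance is obtained in the GG model, together with estimators that approach it. The support $\mathcal I$ of the number of bidders, which is finite in GG, may be infinite provided the mean $\bar I$ is finite.

Second, this variance is at least $\nu^2/\bar I$ for every value distribution and covariate design. The floor is reached exactly when $\sum_{I\in\mathcal I}1/I=\infty$. With a shifted Poisson number of bidders, for instance, the bound is that of a one-parameter exponential model.

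Third, the variation in competition can be small. With $n$ or $n+1$ bidders the bound tends to $\nu/2$ as $n$ grows. In a uniform risk-neutral example the variance of the GG estimator grows like $4n^3/5$, and it is already 49 times the bound at $n=5$. No estimator based on top-coded bids can avoid the order $n^3$.

Fourth, the variation in competition can be rare. Given $L_0$ auctions of one size, about $\sqrt{L_0}$ auctions of another size are necessary and sufficient for the rate $\sqrt{L_0}$.

Several ingredients are borrowed. That CRRA bidders behave like risk-neutral ones facing a power of the value distribution is in Krishna (2009, Section 4.1), and such powers are the alternatives of Lehmann (1953). The integral relation between two bid quantile functions appears, under risk neutrality, in Liu and Luo (2017) and GG. The use of the Müntz–Szász theorem to recover a distribution from expected maxima is classical, see Huang (1989). Approaching a bound with an increasing list of moments follows Chamberlain (1987).

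Section 2 presents the model and two identities. Section 3 defines the estimators and Section 4 states the main results. Section 5 solves the uniform case in closed form, and Section 6 concludes. Appendix A states preliminary lemmas. Appendices B and C prove the main and preliminary results.

## 2 First-price auction and quantile specification

### 2.1 Bid quantile regression under CRRA

An auction has a covariate $X$, $I\ge2$ bidders and no reserve price. The bidders know $(X,I)$, and the econometrician observes $(X,I)$ and all the bids. Write $Z=[1,X']'\in\mathbb R^p$ and $z=[1,x']'$. Primes denote transposition and $f^{(j)}$ is a $j$-th derivative.

The private values are $V(A_i|X)$, where the ranks $A_i$ are independent, uniform on $[0,1]$ and independent of $(X,I)$, and
$$V(\alpha|x)=z'\gamma(\alpha).\tag{2.1}$$
Participation is exogenous in the sense that $\gamma$ does not depend on $I$. The variables $X$ and $I$ may be dependent. The utility of a gain $t$ is $t^\nu$, with $\nu>0$.

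For $U$ uniform on $[0,1]$ and $k>0$, define
$$\mathsf Df(\alpha)=\alpha f^{(1)}(\alpha),\qquad T_kf(\alpha)=\mathbb E f(\alpha U^{1/k})=\frac{k}{\alpha^k}\int_0^\alpha a^{k-1}f(a)\,da,$$
so that $T_k$ inverts $1+\mathsf D/k$. As in GG, the symmetric equilibrium bids are $B_i=Z'\beta_I(A_i)$, where
$$\beta_I=T_{k_I}\gamma,\qquad k_I=\frac{I-1}{\nu}.\tag{2.2}$$
Let $q_I(\alpha,x)=z'\beta_I^{(1)}(\alpha)$ be the bid quantile density. Let $r_I=\gamma-\beta_I=\mathsf D\beta_I/k_I$ be the slope of the bidder's rent.

### 2.2 Power transformations and highest bids

Set $\pi_t(\alpha)=\alpha^{1/(1+t)}$, and note that $\pi_t(\alpha U^{(1+t)/k})=\pi_t(\alpha)U^{1/k}$. Note also that
$$f=(1+\mathsf D/k)T_kf=\frac{\tilde k}{k}(1+\mathsf D/\tilde k)T_kf+\Big(1-\frac{\tilde k}{k}\Big)T_kf.$$
The first remark gives part (i) below. Applying $T_{\tilde k}$ to the second gives part (ii).

**Proposition 1.** *Let $f$ be continuous, or such that $f/\alpha\in L^2(0,1)$. For $k,\tilde k>0$ and $t>-1$:*

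*(i) $T_{k/(1+t)}(f\circ\pi_t)=(T_kf)\circ\pi_t$;*

*(ii) $T_{\tilde k}f=(\tilde k/k)\,T_kf+(1-\tilde k/k)\,T_{\tilde k}T_kf$.*

By (i), multiplying $\nu$ by $1+t$ and raising the value distribution function to the power $1+t$ raises every bid distribution function to the same power. No endpoint moves. The score of a bid with rank $\alpha$ is $1+\log\alpha$, which has variance one.

Part (ii) is useful because the ratio of two $k_I$ does not depend on $\nu$. Evaluated at $\alpha=1$ for two sizes $I_0\ne I_1$, it gives
$$\int_0^1\beta_{I_0}(\alpha)\,d\alpha^{(I_1-1)/\nu}=\frac{(I_1-1)\beta_{I_0}(1)-(I_0-1)\beta_{I_1}(1)}{I_1-I_0}.\tag{2.3}$$
The right-hand side involves only upper endpoints, and the left-hand side only one bid distribution.

Finally, consider the path $\nu_t=\nu(1+t)$, $\gamma_t=\gamma+t\,r_{I_0}$. It leaves $\beta_{I_0}$ unchanged, and by (ii) the other bid slopes move by
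$$\beta_{I,t}-\beta_I=\Big(1-\frac{k_I}{k_{I_0}}\Big)\big(T_{k_I/(1+t)}-T_{k_I}\big)\beta_{I_0}.\tag{2.4}$$

## 3 Weighted quantile-regression estimation

The sample is $(I_\ell,X_\ell,B_{1\ell},\dots,B_{I_\ell\ell})$, $\ell=1,\dots,L$. The supports of $I_\ell$ and $X_\ell$ are $\mathcal I$ and $\mathcal X$.

### 3.1 Combining quantile regressions

For a positive weight $\lambda(x)$, let $\widehat\beta_{I,\lambda}(\alpha)$ minimize
$$\sum_{\ell:I_\ell=I}\lambda(X_\ell)\sum_{i=1}^I(B_{i\ell}-Z_\ell'b)\{\alpha-\mathbb I(B_{i\ell}\le Z_\ell'b)\}$$
over $b$. For a smooth $\mathbb R^p$-valued function $\phi$ with compact support in $(0,1)$, set
$$\widehat\Gamma_{I,\lambda,\phi}(v)=\int_0^1\Big(\phi-\frac{v\,(\alpha\phi)^{(1)}}{I-1}\Big)'\widehat\beta_{I,\lambda}\,d\alpha .$$
An integration by parts shows that, at $v=\nu$, this estimates $\int\phi'\gamma$ for every $I$ and $\lambda$.

Enumerate, by $j=1,2,\dots$, the triples $(I,\lambda,\phi)$ in which $I\in\mathcal I$, $\lambda(x)=\exp(m'x)$ for a vector $m$ of nonnegative integers, and $\phi$ belongs to a countable family with dense span in $L^2$. Fix $I_0\in\mathcal I$ and put
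$$\widehat\Psi_j(v)=\widehat\Gamma_{I,\lambda,\phi}(v)-\widehat\Gamma_{I_0,1,\phi}(v)=\widehat a_j+v\widehat b_j,\qquad \mu_j=\int_0^1\phi'(r_I-r_{I_0})\,d\alpha.$$
Let the first triple have $I\ne I_0$ and $\phi=[1,x_0']'\phi_0$, with $x_0\in\mathcal X$ and $\phi_0\ge0$ nonzero. Then $\mu_1\neq0$, because bids increase with $I$. The root $\widetilde\nu$ of $\widehat\Psi_1$ is a preliminary estimator.

To describe the covariance of these moments, define
$$\mathbf P_{I,\lambda}(\alpha)=I\,\mathbb E\Big[\mathbb I(I_\ell=I)\frac{\lambda(X_\ell)Z_\ell Z_\ell'}{q_I(\alpha,X_\ell)}\Big],$$
$$\psi_{I,\lambda,\phi}(\alpha,X_\ell,I_\ell)=\mathbb I(I_\ell=I)\,\lambda(X_\ell)\Big(\phi-\frac{(\alpha\phi)^{(1)}}{k_I}\Big)'\mathbf P_{I,\lambda}^{-1}Z_\ell,$$
$\psi_j=\psi_{I,\lambda,\phi}-\psi_{I_0,1,\phi}$, and
$$\Sigma_{jl}=\mathbb E\Big[I_\ell\iint\psi_j(\alpha,X_\ell,I_\ell)\psi_l(a,X_\ell,I_\ell)\{\min(\alpha,a)-\alpha a\}\,d\alpha\,da\Big].$$
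Obtain $\widehat\Sigma$ by replacing expectations with sample means, $\nu$ with $\widetilde\nu$, and $\beta_I^{(1)}$ with a difference quotient of $\widehat\beta_{I,1}$ of step $L^{-1/4}$. The estimator based on the first $M$ moments is
$$\widehat\nu_M=-\frac{\widehat b'\widehat W\widehat a}{\widehat b'\widehat W\widehat b},\qquad\widehat W=(\widehat\Sigma+M^{-1}\mathrm{Id})^{-1}.\tag{3.1}$$

### 3.2 An estimator based on the highest bids

Suppose there are $L_0$ auctions of size $I_0$ and $L_1$ of size $I_1$. In each sample, estimate $\beta_I(1)$ by minimizing $\sum_\ell Z_\ell'b$ subject to $Z_\ell'b\ge B_{i\ell}$ for all $i,\ell$, as in Smith (1994). Estimate $\beta_{I_0}(\alpha)$ by unweighted quantile regression, with $\alpha$ clipped to $[\epsilon_{L_0},1-\epsilon_{L_0}]$, where $\epsilon_L=L^{-1/2}\log L$.

Insert these estimates in (2.3). Let $\check\nu$ minimize the distance between the two sides over a compact interval of $(0,\infty)$ having $\nu$ in its interior.

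## 4 Main results

### 4.1 Main assumptions

**Assumption A.** *The auctions are iid. The set $\mathcal X$ is compact, $\mathcal I$ has at least two elements, and $\bar I=\mathbb E[I_\ell]<\infty$. The smallest eigenvalue of $\mathbb E[Z_\ell Z_\ell'|I_\ell=I]$ is bounded away from zero over $\mathcal I$.*

**Assumption S.** *Equations (2.1) and (2.2) hold. For some integer $s\ge1$, $\gamma$ is $s+1$ times continuously differentiable on $[0,1]$, and $z'\gamma^{(1)}(\alpha)>0$ on $[0,1]\times\mathcal X$.*

These conditions cover the GG model for CRRA estimation from first-price auctions. They also cover the case $Z=1$ without covariates.

Let $\mathcal U_\varepsilon$ be the set of $(\tilde\nu,\tilde\gamma)$ with $|\tilde\nu-\nu|+\|\tilde\gamma-\gamma\|_{C^{s+1}}\le\varepsilon$. The distribution of $(I_\ell,X_\ell)$ is held fixed, so the lower bounds apply even if it is known. The local asymptotic minimax variance is
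$$\mathcal V=\lim_{c\to\infty}\lim_{\varepsilon\to0}\liminf_{L\to\infty}\ \inf_{\widehat\nu}\ \sup_{\mathcal U_\varepsilon}\ \mathbb E_{\tilde\nu,\tilde\gamma}\big[\min\{L(\widehat\nu-\tilde\nu)^2,c\}\big],\tag{4.1}$$
where the infimum is over all estimators.

### 4.2 The efficiency bound

The perturbations of $\gamma$ that move none of the highest bids form the space
$$\mathcal H=\Big\{h:[0,1]\to\mathbb R^p\ ;\ h/\alpha\in L^2,\ \int_0^1h(\alpha)\alpha^{k_I-1}d\alpha=0\text{ for all }I\in\mathcal I\Big\}.$$
Define
$$S_h(\alpha,x,I)=1+\log\alpha-\partial_\alpha\frac{z'T_{k_I}h(\alpha)}{q_I(\alpha,x)},\qquad J=\inf_{h\in\mathcal H}\mathbb E\Big[I_\ell\int_0^1S_h^2(\alpha,X_\ell,I_\ell)\,d\alpha\Big].\tag{4.2}$$

**Theorem 2.** *Under Assumptions A and S, $J>0$ and*
$$\mathcal V=\nu^2/J.$$
*For each $M$, $\sqrt L(\widehat\nu_M-\nu)$ is asymptotically centered normal with a variance $\sigma_M^2$, and $\sigma_M^2\to\nu^2/J$ as $M\to\infty$. For fixed $M$ the normal approximation is uniform over a small $\mathcal U_\varepsilon$.*

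The bound does not depend on $s$. The constraints defining $\mathcal H$ depend on which auction sizes occur, but not on how often they occur. The remaining results all stem from this feature.

**Theorem 3.** *Under Assumptions A and S,*
$$\mathcal V\ge\nu^2/\bar I,$$
*with equality if and only if $\sum_{I\in\mathcal I}1/I=\infty$.*

A bid thus carries at most one unit of information on $\log\nu$, and no choice of covariates changes this. Under the divergence condition, the highest bids rule out every perturbation of the values other than the power transformation of Section 2.2.

For finite $\mathcal I$, as in GG, the inequality is strict. Its constant is still the best possible. Indeed, take a design satisfying the divergence condition and a large $M$. The estimator $\widehat\nu_M$ uses finitely many sizes, so capping $I_\ell$ at a large enough value leaves it unchanged.

### 4.3 Many bidders and top-coded bids

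**Theorem 4.** *Suppose Assumptions A and S hold with $I_\ell=n+R_\ell$. Let $\nu$, $\gamma$ and the distribution of $(R_\ell,X_\ell)$ be fixed, where $R_\ell$ takes $K\ge2$ integer values, the smallest being $0$.*

*(i) As $n\to\infty$,*
$$\mathcal V\to\frac{\nu}{2(K-1)}.$$

*(ii) Fix $\bar\alpha\in(0,1)$ and the cap $\bar b(x)=V(\bar\alpha|x)$. If each bid is replaced by $\min\{B_{i\ell},\bar b(X_\ell)\}$, then the variance (4.1) is at least $cn^3$ for some $c>0$ and all large $n$.*

Here $L$ tends to infinity first. In (i), every size beyond the first adds $2\nu$ to the limiting information $J$, whatever its frequency.

The orders of magnitude have a simple explanation. Adjacent bid quantile functions differ by $O(n^{-2})$, and their central quantiles are estimated with errors of order $(nL)^{-1/2}$. Comparing them gives a variance of order $n^3/L$. In (2.3) the only comparison across sizes is between endpoints, whose errors are negligible.

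### 4.4 Unbalanced samples

**Theorem 5.** *Consider independent samples of $L_0$ auctions of size $I_0$ and $L_1$ auctions of size $I_1\ne I_0$, with $L_0\ge L_1\to\infty$. Suppose each sample is iid with covariates in a compact $\mathcal X$ and nonsingular $\mathbb E[ZZ']$, and that Assumption S holds. Put $\eta=L_0^{-1/2}+L_1^{-1}$ and let $\varepsilon$ be small.*

*Then the error of $\check\nu$ is $O_{\mathbb P}(\eta)$, uniformly over $\mathcal U_\varepsilon$. Conversely, for some $c>0$ and all large $L_1$,*
$$\inf_{\widehat\nu}\sup_{\mathcal U_\varepsilon}\mathbb P_{\tilde\nu,\tilde\gamma}\big(|\widehat\nu-\tilde\nu|\ge c\eta\big)\ge1/4.$$

The larger sample does not identify $\nu$ by itself. It nevertheless sets the rate once $L_1$ is of order $\sqrt{L_0}$.

## 5 A uniform example

**Proposition 6.** *Suppose $V(\alpha)=\alpha$, there is no covariate, and $\mathcal I=\{I_1<\dots<I_K\}$ with $K\ge2$. Put $k_j=k_{I_j}$ and $w_j=I_j\mathbb P(I_\ell=I_j)$. For $i<K$, let $\rho_i$ be the root in $(k_i,k_{i+1})$ of*
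$$\sum_j\frac{w_j(k_j+1)^2}{k_j(k_j+1)-\rho(\rho+1)}=0.$$
*Then*
$$J=\bar I-\frac{\big(\sum_jw_j(1+1/k_j)\big)^2}{\sum_jw_j(k_j+1)^2}\cdot\frac{\prod_jk_j^2}{\prod_i(1+\rho_i)^2}.\tag{5.1}$$

If all sizes except $I_1$ become rare, then $\rho_i\to k_{i+1}$ and
$$J\to I_1\Big\{1-\prod_{j\ge2}\Big(\frac{k_j}{k_j+1}\Big)^2\Big\}.$$
For instance, suppose $\nu=1$ and nearly all auctions have two bidders, while sizes $3,\dots,N$ occur occasionally. The limit is then a fraction $1-4/N^2$ of the maximal information allowed by Theorem 3.

**Comparison with the plug-in estimator.** Take $K=2$. GG write $\nu=\theta_n/\theta_d$, the least-squares slope of $\beta_{I_2}-\beta_{I_1}$ on $(r_{I_1}-r_{I_2})/\nu$. Here the regressor equals $\varkappa\alpha$, where
$$\varkappa=\frac{k_2-k_1}{\nu(k_1+1)(k_2+1)},\qquad\theta_d=\varkappa^2/3.$$
Apply the variance formula of their Theorem 4, without covariates, to $\theta_n-\nu\theta_d$. The integrand for size $I_j$ is $\pm\varkappa\alpha(k_j-2)/(k_j+1)$, and $\mathrm{Var}(U^2/2)=1/45$. The asymptotic variance of the plug-in estimator is therefore
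$$\sigma_{GG}^2=\frac1{5\varkappa^2}\sum_{j=1}^2\frac1{w_j}\Big(\frac{k_j-2}{k_j+1}\Big)^2.\tag{5.2}$$

Table 1 evaluates (5.1) and (5.2) for $\nu=1$ and equally likely sizes $n$ and $n+1$. In this case $\sigma^2_{GG}\sim4n^3/5$.

| Bidders | 2, 3 | 3, 4 | 4, 5 | 5, 6 | 9, 10 | $n\to\infty$ |
|---|---|---|---|---|---|---|
| Plug-in variance $\sigma_{GG}^2$ | 1.80 | 0.90 | 7.62 | 26.5 | 319 | $\infty$ |
| Efficiency bound $\mathcal V$ | .587 | .562 | .549 | .541 | .525 | .5 |
| Floor $\nu^2/\bar I$ | .400 | .286 | .222 | .182 | .105 | 0 |

*Table 1: Asymptotic variance of $\sqrt L(\widehat\nu-\nu)$ with uniform values.*

## 6 Final remarks

The paper determines how far first-price estimation of the CRRA parameter can be improved in the GG model. The possible gain over the plug-in estimator is unbounded, but it stops at one unit of information per bid.

With many bidders the gain comes from the top of the bid distribution. It therefore relies on the model being right there, where outliers and unobserved heterogeneity are a concern. Theorem 4(ii) gives the minimal cost of giving up those bids.

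The results are first-order asymptotic. The choice of $M$ in small samples is not addressed, nor is the second GG design, which combines ascending and first-price auctions.

## Appendix A - Notations and first results

Assumptions A and S hold throughout, and $c,C$ are positive constants that may change from line to line. The norm of $L^2(0,1)$ is $\|\cdot\|_2$. The space $H^1$ consists of the absolutely continuous functions with derivative in $L^2$, and $H_0^1$ of those that also vanish at $0$ and $1$.

Let $\mathbb S$ be the Hilbert space of functions $S(\alpha,x,I)$ with $\int_0^1S\,d\alpha=0$, under the inner product $\langle S,\tilde S\rangle=\mathbb E[I_\ell\int_0^1S\tilde S\,d\alpha]$. Thus $J=\inf_{\mathcal H}\|S_h\|_{\mathbb S}^2$.

The squared Hellinger distance $d_H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over independent observations. The *two-point bound* will be used repeatedly: if two sample distributions have $d_H^2\le1/4$, then under one of them any estimator misses its target by half the parameter gap with probability at least $1/4$.

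**Lemma A.1.** *With constants that do not depend on $I$:*

*(i) $1/C\le q_I\le C$ and $\|\beta_I\|_{C^2}\le C$.*

*(ii) $T_k$ does not increase the $L^2$ or supremum norm of the derivative. For $f\in C^2$, the map $1/k\mapsto(T_kf)^{(1)}$ is differentiable in supremum norm, with derivative at most $C\|f\|_{C^2}$.*

*(iii) $T_k$ is a bijection from $\{h:h/\alpha\in L^2\}$ onto $\{d\in H^1:d(0)=0\}$, with inverse $1+\mathsf D/k$.*

*(iv) For $\delta\in H^1$ with $\delta(0)=0$,*
$$c\|\delta^{(1)}\|_2^2\le\mathbb E\Big[\int_0^1\{\partial_\alpha(Z_\ell'\delta/q_I)\}^2d\alpha\,\Big|\,I_\ell=I\Big]\le C\|\delta^{(1)}\|_2^2.$$

For $h\in\mathcal H$, put $\delta_I^h=T_{k_I}h-\log\alpha\,\mathsf D\beta_I$, which belongs to $H_0^1$. Direct differentiation gives
$$S_h=-\partial_\alpha\frac{z'\delta_I^h}{q_I},\qquad(1+\mathsf D/k_I)\delta_I^h+r_I=h-\log\alpha\,\mathsf D\gamma.\tag{A.1}$$

The next lemma shows that a move of the upper endpoint enters $d_H^2$ linearly, while other moves enter quadratically. Let $P_Q$ be the distribution with quantile function $Q$.

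**Lemma A.2.** *Let $Q\in C^2[0,1]$ satisfy $1/C_0\le Q^{(1)}\le C_0$ and $|Q^{(2)}|\le C_0$.*

*(i) If $\Delta\in C^1$, $\Delta(0)=0$ and $\|\Delta^{(1)}\|_\infty\le1/(2C_0)$, then for a $C$ depending only on $C_0$,*
$$d_H^2(P_Q,P_{Q+\Delta})\le C\big(\|\Delta^{(1)}\|_2^2+|\Delta(1)|\big).$$

*(ii) Suppose $\Delta_t\in C^1$, $\Delta_t(0)=0$ and, as $t\to0$, $\|\Delta_t^{(1)}\|_\infty\to0$, $\Delta_t(1)=o(t^2)$ and $\Delta_t/t\to\delta$ in $H^1$. Then $P_{Q+\Delta_t}$ is differentiable in quadratic mean at $0$, with score $-\partial_\alpha(\delta/Q^{(1)})$ at rank $\alpha$.*

**Lemma A.3.** *Fix $I$, $\lambda$ and a small $\varepsilon$. Uniformly over the true parameter in $\mathcal U_\varepsilon$:*

*(i) $\sup_{\epsilon_L\le\alpha\le1-\epsilon_L}\|\widehat\beta_{I,\lambda}(\alpha)-\beta_I(\alpha)\|=O_{\mathbb P}(L^{-1/2})$;*

*(ii) uniformly on compact subsets of $(0,1)$,*
$$\widehat\beta_{I,\lambda}(\alpha)-\beta_I(\alpha)=\frac{\mathbf P_{I,\lambda}(\alpha)^{-1}}{L}\sum_{\ell:I_\ell=I}\sum_i\lambda(X_\ell)Z_\ell\{\alpha-\mathbb I(A_{i\ell}\le\alpha)\}+o_{\mathbb P}(L^{-1/2}).$$
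*Both statements also hold for a sample with a single size.*

The power transformation violates Assumption S at $\alpha=0$. The last lemma repairs it without changing the score. Let $\mathcal H_0$ be the set of $h\in\mathcal H$ whose extension by zero is infinitely differentiable on $(0,\infty)$, with $\alpha^jh^{(j)}$ bounded and $\alpha^{j-1}h^{(j)}\in L^2$ for all $j\ge0$.

**Lemma A.4.** *(i) $J=\inf_{\mathcal H_0}\|S_h\|_{\mathbb S}^2$.*

*(ii) For $h\in\mathcal H_0$ there is a path $(\nu(1+t),\gamma_t)$ with $\|\gamma_t-\gamma\|_{C^{s+1}}\to0$, along which the distribution of an auction is differentiable in quadratic mean at $0$ with score $\sum_iS_h(A_{i\ell},X_\ell,I_\ell)$. Given $(X_\ell,I_\ell)$, its squared Hellinger distance to the initial distribution is at most $CI_\ell t^2$.*

## Appendix B - Proofs of main results

### B.1 Proof of Theorem 2

Define $\xi_j\in\mathbb S$ by
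$$\xi_j(a,x,I)=\int_0^1\psi_j(\alpha,x,I)\{\alpha-\mathbb I(a\le\alpha)\}\,d\alpha,$$
so that $\Sigma_{jl}=\langle\xi_j,\xi_l\rangle$.

**Step 1: duality.** We show that $S\in\mathbb S$ satisfies
$$\langle S,\xi_j\rangle=-\mu_j\quad\text{for all }j\tag{B.1}$$
if and only if $S=S_h$ for some $h\in\mathcal H$.

Given $S$, put $u(\alpha,x,I)=-\int_0^\alpha S(a,x,I)\,da$ and
$$\delta_{I,\lambda}=\mathbf P_{I,\lambda}^{-1}\,I\,\mathbb E[\mathbb I(I_\ell=I)\lambda(X_\ell)Z_\ell u],\qquad g_{I,\lambda}=(1+\mathsf D/k_I)\delta_{I,\lambda}+r_I.$$
Since $\mathbf P_{I,\lambda}^{-1}$ is continuously differentiable, $\delta_{I,\lambda}\in H_0^1$. Fubini's theorem and an integration by parts give
$$\langle S,\xi_j\rangle+\mu_j=\int_0^1\phi'(g_{I,\lambda}-g_{I_0,1})\,d\alpha.$$
So (B.1) means that all the $g_{I,\lambda}$ equal a common $g$.

If $S=S_h$, then $u=z'\delta_I^h/q_I$ and $\delta_{I,\lambda}=\delta_I^h$. Hence (A.1) gives (B.1).

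Conversely, suppose $g_{I,\lambda}=g$ and put $h=g+\log\alpha\,\mathsf D\gamma$. Subtracting (A.1) for the zero perturbation gives
$$(1+\mathsf D/k_I)(\delta_{I,\lambda}-\delta_I^0)=h.$$
By Lemma A.1(iii), $h/\alpha\in L^2$ and $\delta_{I,\lambda}-\delta_I^0=T_{k_I}h$. This function vanishes at $1$, so $h\in\mathcal H$ and $\delta_{I,\lambda}=\delta_I^h$. Multiply this last equality by $\mathbf P_{I,\lambda}$ and take the first coordinate:
$$\mathbb E\big[\mathbb I(I_\ell=I)\lambda(X_\ell)(u-Z_\ell'\delta_I^h/q_I)\big]=0\quad\text{for all }\lambda\text{ and }\alpha.$$
The weights $\lambda$ span a dense subspace of $C(\mathcal X)$ by the Stone–Weierstrass theorem. With continuity in $\alpha$, this yields $u=Z_\ell'\delta_I^h/q_I$ almost surely. Thus $S=S_h$.

The function $S_0=1+\log\alpha$ is one solution of (B.1). The solution of least norm is the projection of $S_0$ on the closed span of the $\xi_j$. Therefore
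$$J=\sup_{e}\frac{(e'\mu)^2}{e'\Sigma e},\tag{B.2}$$
where $e$ ranges over finitely supported sequences with $e'\Sigma e>0$. Since $\mu_1\ne0$, $J>0$.

**Step 2: upper bound.** Fix $M$. The functions $\phi$ have compact support, so Lemma A.3 gives
$$\widehat\Psi_j(\nu)=\frac1L\sum_\ell\sum_i\xi_j(A_{i\ell},X_\ell,I_\ell)+o_{\mathbb P}(L^{-1/2}),\qquad\widehat b_j=\mu_j/\nu+o_{\mathbb P}(1).$$
Hence $\widetilde\nu$ is consistent. The difference quotients are uniformly consistent on compact subsets of $(0,1)$, so $\widehat\Sigma$ is consistent too.

The auction-level summands are iid, centered and bounded, with covariance $\Sigma$. With $W=(\Sigma+M^{-1}\mathrm{Id})^{-1}$, the estimator (3.1) is therefore asymptotically normal with variance
$$\sigma_M^2=\nu^2\frac{\mu'W\Sigma W\mu}{(\mu'W\mu)^2}\le\frac{\nu^2}{\mu'W\mu}=\nu^2\min_{e\in\mathbb R^M:\,e'\mu=1}\big(e'\Sigma e+\|e\|^2/M\big).$$
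By (B.2), $\sigma_M^2\ge\nu^2/J$ and the right-hand side tends to $\nu^2/J$.

All the approximations are uniform over $\mathcal U_\varepsilon$, and $\sigma_M^2$ is continuous in $(\nu,\gamma)$. So $\mathcal V\le\sigma_M^2$ for every $M$, and $\mathcal V\le\nu^2/J$.

**Step 3: lower bound.** We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). Along a path that is differentiable in quadratic mean with information $\mathcal J>0$, it bounds the local risk for a parameter with derivative $\nu$ from below by the risk of $\mathcal N(0,\nu^2/\mathcal J)$, for any bowl-shaped loss.

The path of Lemma A.4(ii) has information $\|S_h\|_{\mathbb S}^2$ and lies in $\mathcal U_\varepsilon$ for small $t$. Hence $\mathcal V\ge\nu^2/\|S_h\|_{\mathbb S}^2$ for all $h\in\mathcal H_0$. Lemma A.4(i) concludes. $\square$

### B.2 Proof of Theorem 3

Taking $h=0$ gives $J\le\bar I$.

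By the Müntz–Szász theorem, powers $\alpha^k$ with distinct positive exponents tending to infinity have dense span in $L^2(0,1)$ when $\sum1/k=\infty$ (Borwein and Erdélyi, 1995, Section 4.2). For $h\in\mathcal H$, the function $h/\alpha$ is orthogonal to every $\alpha^{k_I}$. If $\sum1/I=\infty$, it follows that $\mathcal H=\{0\}$ and $J=\bar I$.

Suppose now that $\sum1/I<\infty$. Adapting the proof of Rudin (1987, Theorem 15.26), set
$$F(\zeta)=\frac1{(\zeta+3)^3}\prod_{I\in\mathcal I}\frac{k_I-\zeta}{k_I+\zeta+4}.$$
On $\operatorname{Re}\zeta>-2$ the product converges locally uniformly and has modulus at most one. Moreover $F(k_I)=0$ and $F(0)>0$. By Cauchy's theorem, the real function
$$f(\alpha)=\frac1{2\pi}\int_{\mathbb R}\alpha^{-\sigma-iy}F(\sigma+iy)\,dy$$
does not depend on $\sigma\ge-1$. The choice $\sigma=-1$ gives $|f|\le C\alpha$ and $|f^{(1)}|\le C$. Letting $\sigma\to\infty$ gives $f=0$ on $[1,\infty)$. Fourier inversion gives $\int_0^1f\alpha^{\zeta-1}d\alpha=F(\zeta)$ for $\operatorname{Re}\zeta>-1$.

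Consequently $T_{k_I}f$ vanishes on $[1,\infty)$, and $\int_0^1T_{k_I}f\,d\alpha/\alpha=F(0)$.

For $\tau\ge1$, let $h_\tau(\alpha)=[f(\tau\alpha),0,\dots,0]'$. Then $h_\tau\in\mathcal H$, and $S_{h_\tau}\in\mathbb S$ by Lemma A.1. An integration by parts and a change of variable give
$$\langle S_0,S_{h_\tau}-S_0\rangle=\mathbb E\Big[I_\ell\int_0^1\frac{T_{k_{I_\ell}}f(a)}{a\,q_{I_\ell}(a/\tau,X_\ell)}\,da\Big].$$
As $\tau\to\infty$, this tends to $F(0)\,\mathbb E[I_\ell/q_{I_\ell}(0,X_\ell)]>0$. So for large $\tau$, a small negative multiple $h$ of $h_\tau$ has $\|S_h\|_{\mathbb S}^2<\|S_0\|_{\mathbb S}^2=\bar I$. $\square$

### B.3 Proof of Theorem 4

**Proof of (i).** We show that $J\to2\nu(K-1)$. Write $k=k_n$ and $c_I=1-k_I/k=O(1/n)$. The constants of Lemma A.1 do not depend on $n$.

*Reduction to one function.* By Proposition 1(ii) and Lemma A.1(iii), as $h$ ranges over $\mathcal H$, the function $\delta=\delta_n^h$ ranges over the elements of $H_0^1$ satisfying
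$$\int_0^1(\delta+\log\alpha\,\mathsf D\beta_n)\,\alpha^{k_I-1}d\alpha=0,\qquad I\in\mathcal I\setminus\{n\}.\tag{B.3}$$
The same proposition, applied to $h$ and to $\gamma$, gives
$$\delta_I^h-\delta=c_I(T_{k_I}\delta-\delta)+\frac{c_I}{k_I}\mathbb E\big[\log U\cdot(\mathsf D\beta_n)(\alpha U^{1/k_I})\big].$$
The derivative of this difference has $L^2$ norm at most $Cn^{-1}(\|\delta^{(1)}\|_2+n^{-1})$.

Put $\alpha=1-y/k$ and $f(y)=k\delta(\alpha)$. If $\|\delta^{(1)}\|_2^2=O(1/n)$, then (A.1) and Lemma A.1(iv) give
$$\|S_h\|_{\mathbb S}^2=\nu\,\mathbb E\int_0^k\Big(\frac{Z_\ell'f^{(1)}(y)}{q_{I_\ell}}+\frac{Z_\ell'f(y)\,\partial_\alpha q_{I_\ell}}{k\,q_{I_\ell}^2}\Big)^2dy+o(1).\tag{B.4}$$
Here $q_I\to z'\gamma^{(1)}(1)$, uniformly for bounded $y$.

Take divided differences of (B.3) in $k_I$, of orders $j=0,\dots,K-2$, and multiply them by $(-k)^jj!$. The constraints become
$$\int_0^k\{f(y)-b_n(y)\}\,w_{jn}(y)\,dy=0,\qquad b_n=-k\log\alpha\,\mathsf D\beta_n.\tag{B.5}$$
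By the mean value theorem for divided differences, $w_{jn}=(-k\log\alpha)^j\alpha^{k^*-1}$ for some $k^*\in[k,k+C]$. For large $n$ we therefore have $|w_{jn}|\le Ce^{-y/4}$ and $\|b_n\|\le Cy$. Pointwise, $w_{jn}\to y^je^{-y}$ and $b_n\to y\gamma^{(1)}(1)$.

*The limit problem.* Consider minimizing $\int_0^\infty(\varphi^{(1)})^2$ over scalar functions with $\varphi(0)=0$ and
$$\int_0^\infty\{\varphi(y)-y\}\,y^je^{-y}dy=0,\qquad j\le K-2.$$
After an integration by parts, the constraints say that $\varphi^{(1)}-1$ integrates to zero against these same $K-1$ functions. An orthonormal basis of their span is $\sqrt2e^{-y}\mathcal L_j(2y)$, where $\mathcal L_j$ is the Laguerre polynomial. Each basis function has integral $\pm\sqrt2$, so the minimum is $2(K-1)$.

The minimum is approached by smooth feasible $\varphi$ with compact support in $(0,\infty)$. Indeed, derivatives of smooth compactly supported functions are dense in $L^2(0,\infty)$, and there are finitely many continuous constraints.

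*Upper limit.* Take such a $\varphi$, and smooth compactly supported $\varphi_j$ biorthogonal to the $y^je^{-y}$. There are vectors $e_{jn}\to0$ such that $f=\varphi\,\gamma^{(1)}(1)+\sum_j\varphi_je_{jn}$ satisfies (B.5). Then (B.4) tends to $\nu\int(\varphi^{(1)})^2$. Hence $\limsup J\le2\nu(K-1)$.

*Lower limit.* Take minimizers along a subsequence realizing $\liminf J$. Lemma A.1(iv) for $I=n$ gives $\|\delta^{(1)}\|_2^2=O(1/n)$. The corresponding $f_n$ satisfy $\int\|f_n^{(1)}\|^2dy\le C$ and $\|f_n(y)\|\le C\sqrt y$.

Along a further subsequence, $f_n\to f$ locally uniformly, and the derivatives converge weakly on bounded intervals. By dominated convergence in (B.5), $z'f/z'\gamma^{(1)}(1)$ is feasible for the limit problem for every $x$. Restrict the integral in (B.4) to $[0,Y]$, use weak lower semicontinuity, and let $Y\to\infty$. This gives $\liminf J\ge2\nu(K-1)$.

**Proof of (ii).** Use the path (2.4) with $I_0=n$. By Lemma A.1(ii), $\Delta=z'(\beta_{I,t}-\beta_I)$ satisfies $\Delta(0)=0$ and $\|\Delta^{(1)}\|_\infty\le C|t|/n^2$.

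Let $\alpha^*=(1+\bar\alpha)/2$. For large $n$ and small $t$, every bid with rank at least $\alpha^*$ exceeds the cap. Multiply $\Delta$ by a fixed smooth function equal to $1$ on $[0,\alpha^*]$ and to $0$ at $1$. This does not change the top-coded distribution.

Lemma A.2(i) then bounds the squared Hellinger distance between the top-coded samples by $CLn\cdot t^2/n^4$. Take $t=c_0n^{3/2}L^{-1/2}$ with $c_0$ small and apply the two-point bound. $\square$

### B.4 Proof of Theorem 5

**Endpoints.** Consider either sample, with size $I$ and $L$ auctions. Let $\Delta$ be the error of the estimator of $\beta_I(1)$. Since $\beta_I(1)$ is feasible and the estimator satisfies the constraints,
$$\sum_\ell Z_\ell'\Delta\le0,\qquad Z_\ell'\Delta\ge-C(1-A_{1\ell})\quad\text{for all }\ell.\tag{B.6}$$

There is a $c_1>0$ with $\mathbb E|Z'e|\ge c_1$ for all unit vectors $e$. Let $\mathcal E$ be the set of unit vectors with $\mathbb E[Z'e]\le c_1/2$. With probability tending to one, $\Delta=0$ or $\Delta/\|\Delta\|\in\mathcal E$. For $e\in\mathcal E$, the negative part of $Z'e$ has mean at least $c_1/4$. As $Z$ is bounded, $\mathbb P(Z'e\le-c_1/8)\ge c$.

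Take a finite net of $\mathcal E$ with mesh $c_1/(16\sup\|Z\|)$. For each net point $e$, the largest $A_{1\ell}$ among the auctions with $Z_\ell'e\le-c_1/8$ is $1-O_{\mathbb P}(1/L)$. For the net point nearest to $\Delta/\|\Delta\|$, this auction has $Z_\ell'\Delta\le-c_1\|\Delta\|/16$. So (B.6) gives $\|\Delta\|=O_{\mathbb P}(1/L)$.

The right-hand side of (2.3) is thus estimated with error $O_{\mathbb P}(1/L_1)$.

**Upper bound.** Clipping changes the left-hand side of (2.3) by $O(\epsilon_{L_0}^{1+c})=o(L_0^{-1/2})$. By Lemma A.3(i), this side is estimated with error $O_{\mathbb P}(L_0^{-1/2})$, uniformly in the candidate value $v$ of $\nu$.

The map $v\mapsto\mathbb E[z'\beta_{I_0}(U^{v/(I_1-1)})]$ has a negative derivative, bounded away from zero on compact sets. Hence the error of $\check\nu$ is $O_{\mathbb P}(\eta)$. All the constants are uniform over $\mathcal U_\varepsilon$.

**Lower bound.** Along the path (2.4) the first sample is unchanged, and Lemma A.2(i) gives $d_H^2\le CL_1|t|$ for the second. Along the path of Lemma A.4(ii) with $h=0$, the two samples together have $d_H^2\le CL_0t^2$. Apply the two-point bound with $t=c/L_1$ and $t=c/\sqrt{L_0}$ respectively. $\square$

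### B.5 Proof of Proposition 6

Here $q_{I_j}=k_j/(k_j+1)$. Put $v_j=T_{k_j}h/q_{I_j}$, and write $\mathcal Mf(\zeta)=\int_0^1f\alpha^{\zeta-1}d\alpha$. Expand the square in (4.2), integrate the cross term by parts and optimize the scale of $h$. This gives
$$J=\bar I-\sup_{h\in\mathcal H\setminus\{0\}}\frac{\big(\sum_jw_j\mathcal Mv_j(0)\big)^2}{\sum_jw_j\|v_j^{(1)}\|_2^2}.$$

By the Paley–Wiener theorem, $\mathcal M$ maps $\{h:h/\alpha\in L^2\}$ onto the Hardy space of the half-plane $\operatorname{Re}\zeta>-1/2$, with
$$\|h/\alpha\|_2^2=\|\mathcal Mh\|^2=\frac1{2\pi}\int|\mathcal Mh(-\tfrac12+iy)|^2dy.$$
Evaluation at $0$ has norm one on this space, by the Cauchy–Schwarz inequality.

Since $v_j(1)=0$, we have $\mathcal M\mathsf Dv_j=-\zeta\mathcal Mv_j$. It follows that
$$\mathcal Mv_j=\frac{k_j+1}{k_j-\zeta}\,\mathcal Mh,\qquad\|v_j^{(1)}\|_2=\|\zeta\mathcal Mv_j\|.$$
Define
$$\Omega(\zeta)=\Big(\sum_jw_j(k_j+1)^2\Big)^{1/2}\frac{(\zeta+1)\prod_i(\zeta+1+\rho_i)}{\prod_j(k_j-\zeta)}.$$
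On the line $\zeta=-1/2+iy$,
$$|\Omega|^2=\sum_j\frac{w_j(k_j+1)^2|\zeta|^2}{|k_j-\zeta|^2},$$
because both sides are rational in $y^2$ with the same zeros, poles and limit at infinity. The denominator in the expression for $J$ is therefore $\|\Omega\mathcal Mh\|^2$.

The function $1/\Omega$ is bounded and analytic on the closed half-plane. It has a nonzero limit at infinity, and its only zeros there are simple ones at the $k_j$. So $\Omega\mathcal Mh$ ranges over the transforms of all real functions as $h$ ranges over $\mathcal H$. The supremum is thus $\big(\sum_jw_j(1+1/k_j)\big)^2/\Omega(0)^2$, which gives (5.1). $\square$

## Appendix C - Proofs of preliminary results

### C.1 Proof of Lemma A.1

Parts (i) and (ii) follow from
$$(T_kf)^{(1)}(\alpha)=\mathbb E\big[U^{1/k}f^{(1)}(\alpha U^{1/k})\big],$$
together with $k_I\ge1/\nu$, Minkowski's inequality and $\mathbb E|\log U|=1$.

For (iii), let $d=T_kh$. Minkowski's inequality gives $d/\alpha\in L^2$. Hence $d^{(1)}=k(h-d)/\alpha\in L^2$ and $d(0)=0$. Conversely, let $d\in H^1$ with $d(0)=0$ and put $h=(1+\mathsf D/k)d$. Hardy's inequality gives $h/\alpha\in L^2$, and integrating $(\alpha^kd)^{(1)}=k\alpha^{k-1}h$ gives $d=T_kh$.

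The upper bound in (iv) follows from (i) and $\|\delta\|_2\le\|\delta^{(1)}\|_2$. For the lower bound put $u=z'\delta/q_I$. Then
$$\|z'\delta^{(1)}\|_2=\|\partial_\alpha(q_Iu)\|_2\le C\|\partial_\alpha u\|_2.$$
Square, take conditional expectations and use the eigenvalue condition. $\square$

### C.2 Proof of Lemma A.2

**Proof of (i).** Both densities are bounded above and away from zero on their supports, which have the same lower endpoint. The region where the supports differ contributes at most $C|\Delta(1)|$.

A common point can be written $Q(\alpha)+\Delta(\alpha)=Q(\alpha^*)$, with $|\alpha^*-\alpha|\le C_0|\Delta(\alpha)|$. There the densities differ by
$$\Big|\frac1{Q^{(1)}(\alpha)+\Delta^{(1)}(\alpha)}-\frac1{Q^{(1)}(\alpha^*)}\Big|\le C\big(|\Delta^{(1)}(\alpha)|+|\Delta(\alpha)|\big).$$
Square and integrate.

**Proof of (ii).** Let $\delta_0$ be smooth with compact support in $(0,1)$. The density of $P_{Q+t\delta_0}$ has a fixed support and is continuously differentiable in $t$, uniformly on that support. This path is therefore differentiable in quadratic mean. Implicit differentiation gives the score $-\partial_\alpha(\delta_0/Q^{(1)})$.

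Applying (i) at $Q+t\delta_0$ gives
$$\limsup_{t\to0}|t|^{-1}d_H(P_{Q+\Delta_t},P_{Q+t\delta_0})\le C\|\delta^{(1)}-\delta_0^{(1)}\|_2.$$
The $L^2$ distance between the two scores obeys the same bound. Since $\delta\in H_0^1$, the right-hand side can be made arbitrarily small. $\square$

### C.3 Proof of Lemma A.3

Drop the indices $I,\lambda$ from $\widehat\beta$ and $\beta$. Let
$$\widehat\Lambda(b,\alpha)=\frac1L\sum_{\ell:I_\ell=I}\sum_i\lambda(X_\ell)Z_\ell\{\mathbb I(B_{i\ell}\le Z_\ell'b)-\alpha\},\qquad\Lambda=\mathbb E\widehat\Lambda.$$
The auction-level summands are bounded and built from finitely many indicators of half-spaces, so their uniform covering numbers are polynomial. Hence $\sqrt L(\widehat\Lambda-\Lambda)$ is bounded in probability and asymptotically equicontinuous, uniformly in the distribution (van der Vaart and Wellner, 1996, Theorems 2.8.2 and 2.8.3).

Given the covariates, the bids are independent and continuously distributed. Almost surely, no $b$ fits more than $p$ of them exactly. The first-order condition then gives $\|\widehat\Lambda(\widehat\beta(\alpha),\alpha)\|\le C/L$, so
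$$\sup_\alpha\|\Lambda(\widehat\beta(\alpha),\alpha)\|=O_{\mathbb P}(L^{-1/2}).$$

Put $\Delta=b-\beta(\alpha)$. The bid density is bounded below on its support, so
$$\Delta'\Lambda(b,\alpha)\ge c\,\mathbb E\big[|Z_\ell'\Delta|\min\{|Z_\ell'\Delta|,\alpha,1-\alpha\}\,\big|\,I_\ell=I\big]\ge c\|\Delta\|\min\{\|\Delta\|,\alpha,1-\alpha\}.$$
Since $\epsilon_L\sqrt L\to\infty$, this proves (i).

On compact subsets of $(0,1)$, $\Lambda(b,\alpha)=\mathbf P_{I,\lambda}(\alpha)\Delta+O(\|\Delta\|^2)$, because the bid density is Lipschitz on its support. The summands at $b$ and at $\beta(\alpha)$ are at $L^2$ distance $O(\|\Delta\|^{1/2})$. By equicontinuity,
$$\Lambda(\widehat\beta(\alpha),\alpha)=-\widehat\Lambda(\beta(\alpha),\alpha)+o_{\mathbb P}(L^{-1/2}),$$
which gives (ii). $\square$

### C.4 Proof of Lemma A.4

**Proof of (i).** Let $h\in\mathcal H$ have $\|S_h\|_{\mathbb S}<\infty$. By Lemma A.1(iv),
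$$\mathbb E\big[I_\ell\|(T_{k_{I_\ell}}h)^{(1)}\|_2^2\big]<\infty.$$
Extend $h$ by zero beyond $1$. The constraints imply that each $T_{k_I}h$ also vanishes there. Set
$$h_m(\alpha)=\int h(\tau\alpha)\,\omega_m(\tau)\,d\tau,$$
where $\omega_m$ is a smooth probability density supported in $[1+1/m,1+2/m]$.

Dilations with $\tau\ge1$ preserve the constraints, so $h_m\in\mathcal H$. Each $\alpha^jh_m^{(j)}$ has the same form as $h_m$, with another smooth kernel. The Cauchy–Schwarz and Minkowski inequalities then give $h_m\in\mathcal H_0$.

Dilations commute with $T_k$. So $T_{k_I}h_m\to T_{k_I}h$ in $H^1$, with $\|(T_{k_I}h_m)^{(1)}\|_2^2\le3\|(T_{k_I}h)^{(1)}\|_2^2$. Dominated convergence and Lemma A.1(iv) give $S_{h_m}\to S_h$ in $\mathbb S$.

**Proof of (ii).** *Step 1: the unrepaired path.* Put $k_{I,t}=k_I/(1+t)$, $\gamma_t^\circ=(\gamma+th)\circ\pi_t$ and $e_t=\gamma_t^\circ-\gamma$. By Proposition 1(i),
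$$T_{k_{I,t}}\gamma_t^\circ=(\beta_I+tT_{k_I}h)\circ\pi_t.\tag{C.1}$$
The right-hand side equals $\beta_I(1)$ at $\alpha=1$. Its derivative at $t=0$ is $\delta_I^h$.

Let $\kappa=1/(2s+2)$ and $\epsilon=|t|^\kappa$, so that $|t|\epsilon^{-s-1}\to0$. Three estimates are needed.

(a) For small $t$, $|\pi_t(\alpha)-\alpha|\le C|t|\alpha^{3/4}$. Also $h(\alpha)=o(\alpha^{1/2})$, because $h\in H^1$ and $h(0)=0$. Hence
$$\sup_{[0,\epsilon]}\|e_t\|=o(|t|\epsilon^{1/2}).$$

(b) On $[\epsilon/2,1]$, $\pi_t(\alpha)/\alpha\to1$ uniformly, and the $j$-th derivative of $\pi_t(\alpha)-\alpha$ is $O(|t|\epsilon^{-j})$. By the chain rule, $e_t^{(j)}=O(|t|\epsilon^{-j})$ there for $j\le s$. By uniform continuity of $\gamma^{(s+1)}$, $e_t^{(s+1)}=o(1)$ there.

(c) Put $g=h-\log\alpha\,\mathsf D\gamma$. Then $e_t^{(1)}/t\to g^{(1)}$ pointwise. On $[\epsilon/2,1]$, $e_t^{(1)}/t$ is dominated by the square-integrable function
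$$C\Big(1+|\log\alpha|+\|h^{(1)}(\alpha)\|+\int_{1/2}^2\alpha\|h^{(2)}(\tau\alpha)\|\,d\tau\Big).$$

*Step 2: the repair.* Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The set $\mathcal I^*=\{I\in\mathcal I:k_I<3/\kappa\}$ is finite. Choose smooth $\varphi_I$, $I\in\mathcal I^*$, compactly supported in $(0,1)$ and biorthogonal to the $\alpha^{k_I-1}$, $I\in\mathcal I^*$. Define
$$\gamma_t(\alpha)=\gamma_t^\circ(\alpha)-\chi(\alpha/\epsilon)e_t(\alpha)+\sum_{I\in\mathcal I^*}a_{I,t}\,\varphi_I(\alpha/\epsilon),$$
where the vectors $a_{I,t}$ solve $T_{k_{I,t}}(\gamma_t-\gamma_t^\circ)(1)=0$ for $I\in\mathcal I^*$.

After the change of variable $\alpha\mapsto\alpha/\epsilon$ and removal of common factors, the matrix of this system tends to the identity. So (a) gives $a_{I,t}=o(|t|\epsilon^{1/2})$. Now
$$\gamma_t-\gamma=\{1-\chi(\cdot/\epsilon)\}e_t+\sum_{I\in\mathcal I^*} a_{I,t}\varphi_I(\cdot/\epsilon).$$
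This vanishes at $0$ and, by (b), tends to zero in $C^{s+1}$. In its derivative, the terms involving $\chi^{(1)}$ and $\varphi_I^{(1)}$ have $L^2$ norm $o(t)$. With (c), this gives $(\gamma_t-\gamma)/t\to g$ in $H^1$.

*Step 3: the bids.* Let $\beta_{I,t}=T_{k_{I,t}}\gamma_t$. The function $\gamma_t-\gamma_t^\circ$ is uniformly $o(t)$ and supported in $[0,\epsilon]$. By (C.1), $\beta_{I,t}(1)=\beta_I(1)$ for $I\in\mathcal I^*$. For the other sizes and small $t$,
$$\|\beta_{I,t}(1)-\beta_I(1)\|\le|t|\,\epsilon^{k_{I,t}}\le|t|^3.$$

Next write
$$\beta_{I,t}-\beta_I=T_{k_{I,t}}(\gamma_t-\gamma)+(T_{k_{I,t}}-T_{k_I})\gamma.$$
By Lemma A.1(ii), the derivative of this difference is $O(t)$ in $L^2$ and $o(1)$ in supremum norm, uniformly in $I$. The same lemma and the continuity of $k\mapsto T_kg$ in $H^1$ show that $(\beta_{I,t}-\beta_I)/t$ converges in $H^1$. By (C.1) the limit is $\delta_I^h$.

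Lemma A.2 and (A.1) now show that, given $(X_\ell,I_\ell)$, the distribution of one bid is differentiable in quadratic mean with score $S_h$. They also give $d_H^2\le Ct^2$, uniformly in $(X_\ell,I_\ell)$.

The product distribution of the $I_\ell$ bids is therefore differentiable in quadratic mean, with score $\sum_iS_h$ and $d_H^2\le CI_\ell t^2$. Its squared remainder divided by $t^2$ is at most $CI_\ell$, which is integrable. Dominated convergence over $(X_\ell,I_\ell)$ completes the proof. $\square$
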